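# ASYMPTOTICALLY OPTIMAL KANTOROVICH CONDITIONS FOR THE RELAXED NEWTON'S METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semilocal convergence of Newton's method with a constant relaxation parameter $\lambda$, for operators between Banach spaces with a Lipschitz derivative. For $1<\lambda<2$ we prove convergence when Kantorovich's parameter satisfies $h\le(2-\lambda)/(3-\lambda)$. This bound is within a factor of two of the best constant $K(\lambda)$ valid in all Banach spaces, and the factor tends to one at both ends of the interval. We show that $K(\lambda)<1/2$ throughout the interval, find the leading term of $\log(1-2K(\lambda))$ as $\lambda\to1^+$, and determine the exact condition for real scalar equations. For $0<\lambda<1$ we give a condition that tends, as $\lambda\to0$, to the center-Lipschitz condition for the existence of a solution.

*2020 Mathematics Subject Classification.* 65J15, 47J25, 65H10.

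*Key words and phrases.* relaxed Newton's method, Banach space, Kantorovich condition, majorizing sequence, optimal constant.

## 1. Introduction

Let $X,Y$ be Banach spaces, let $\Omega\subseteq X$ be open and convex, and let $F:\Omega\to Y$ be Fréchet differentiable. Solutions of $F(x)=0$ usually have to be approximated by iteration. Newton's method is the case $\lambda=1$ of the *relaxed Newton's method*
$$x_{n+1}=x_n-\lambda F'(x_n)^{-1}F(x_n),\qquad n\ge0,\quad 0<\lambda<2. \tag{1}$$

A semilocal theorem deduces convergence from information around $x_0\in\Omega$. We use the following conditions, with $a>0$ and $0<\beta\le b$:

- (i) $\Gamma_0=F'(x_0)^{-1}$ exists and $\|\Gamma_0F(x_0)\|\le a$;
- (ii) $\|\Gamma_0[F'(x)-F'(y)]\|\le b\|x-y\|$ for $x,y\in\Omega$;
- (iii) $\|\Gamma_0[F'(x)-F'(x_0)]\|\le\beta\|x-x_0\|$ for $x\in\Omega$.

Condition (ii) implies (iii) with $\beta=b$. We write $h=ab$.

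**Theorem 1** (Kantorovich [6]). *Assume (i), (ii), $h\le1/2$ and $\overline B(x_0,r^*)\subseteq\Omega$, where $r^*=(1-\sqrt{1-2h})/b$. Then Newton's method converges to the only zero $x^*$ of $F$ in this ball.*

Argyros, Gutiérrez, Magreñán and Romero [1] proved that $h\le1/2$ also suffices for $0<\lambda<1$. For $0<\lambda<2$ they gave a majorant theorem involving $b$ and $\beta$ [1, Theorem 7], and an explicit criterion [1, Theorem 8], which for $\lambda>1$ reads
$$h\le\frac{(2-\lambda)^2}{2\lambda^2}. \tag{2}$$

Method (1) is also an inexact Newton method with forcing term $|1-\lambda|$. From that viewpoint the theorem of Ferreira and Svaiter [3] leads to (2) again, and the criterion of Shen and Li [10] is also of order $(2-\lambda)^2$. Guo's criterion [5] is smaller than (2) near $\lambda=1$, but behaves like $\frac2{27}(2-\lambda)$ near $\lambda=2$. Refinements by restricted domains are given in [2].

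Our aim is to find how the convergence condition really depends on $\lambda$. Call a number *admissible* if, for all $X,Y$ and all $F:X\to Y$ satisfying (i) and (ii) with $ab$ at most that number, the sequence (1) is well defined and converges to a zero of $F$. Let $K(\lambda)$ be the supremum of the admissible numbers. The polynomial $bx^2/2-x+a$ shows that $K(\lambda)\le1/2$, so $K(\lambda)=1/2$ for $\lambda\le1$. For $1<\lambda<2$ we prove that
$$\frac{2-\lambda}{3-\lambda}\le K(\lambda)\le\min\Big\{\frac12,\ \frac{2(2-\lambda)}{1+(\lambda-1)^2}\Big\}. \tag{3}$$
In particular $K(\lambda)\sim2-\lambda$ as $\lambda\to2$. The upper bound in (3) is the exact threshold on the real line. In general Banach spaces, on the other hand, $K(\lambda)<1/2$ for every $\lambda\in(1,2)$, and
$$\log\big(1-2K(\lambda)\big)\sim-\frac{\pi\log2}{\sqrt{2(\lambda-1)}}\qquad(\lambda\to1^+). \tag{4}$$
We do not determine the exact value of $K(\lambda)$ for $1<\lambda<2$.

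The proofs in [1] bound the sum of the step lengths, which is wasteful when the iterates oscillate. We bound instead the distance to Newton's sequence, and keep the signs of the oscillation. Comparison with the exact Newton sequence is a classical device in rounding error analysis [7], and invariant regions are used in [3].

Section 2 gives a majorant theorem containing [1, Theorem 7], and a criterion for small $\lambda$. Section 3 proves the lower bound in (3). Section 4 treats the real line, and Section 5 contains the counterexamples in Banach spaces and the proof of (4). Section 6 gives numerical comparisons.

## 2. Semilocal convergence under center-Lipschitz and Lipschitz conditions

In the proofs we replace $F$ by $\Gamma_0F(x_0+\cdot)$, so that $x_0=0$ and $F'(0)=I$. By the Banach lemma,
$$\|F'(x)^{-1}\|\le\frac1{1-\beta\|x\|}\qquad\text{if }x\in\Omega,\ \beta\|x\|<1.$$
We write $N(x)=x-F'(x)^{-1}F(x)$.

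Put $\nu=\min\{\lambda,1\}$, $\theta=\lambda-\nu$, $b_0=\beta$, and $b_n=b$ for $n\ge1$. Define
$$\tau_0=0,\quad\delta_0=\nu a,\quad\tau_{n+1}=\tau_n+\delta_n,\quad \delta_{n+1}=\frac{\nu b_n\delta_n/2+(1-\nu)(1-\beta\tau_n)}{1-\beta\tau_{n+1}}\,\delta_n .$$
Starting from $w_0=0$, define also
$$\Delta_n=w_n+\sum_{j<n}\theta^{n-j}\delta_j,\qquad t_n=w_n+\sum_{j<n}\big(1-(-\theta)^{n-j}\big)\delta_j,$$
$$w_{n+1}=\theta w_n+\frac{\lambda b\,\Delta_n(\delta_n+\Delta_n/2)}{1-\beta t_n}.$$
Thus $t_n\le\tau_n+\Delta_n$, and
$$\Delta_{n+1}=\theta(\Delta_n+\delta_n)+\frac{\lambda b\,\Delta_n(\delta_n+\Delta_n/2)}{1-\beta t_n}. \tag{5}$$
Our convergence condition is
$$\beta\tau_n<1\ \text{ and }\ \beta t_n<1\ \text{ for all }n,\qquad\Delta_n\to0. \tag{C}$$
When it holds, we set $\tau^*=\lim\tau_n$ and $R=\sup_n\max\{\tau_n,t_n\}$.

We first compare (C) with the majorizing sequence of [1, (21)]. That sequence is given by $\hat t_0=0$, $\hat d_0=\lambda a$, $\hat t_{n+1}=\hat t_n+\hat d_n$ and
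$$\hat d_{n+1}=\frac{\lambda b_n\hat d_n/2+|1-\lambda|(1+\beta\hat t_n)}{1-\beta\hat t_{n+1}}\,\hat d_n .$$

**Lemma 1.** *Suppose that $\beta\hat t_n<1$ for all $n$, and let $\hat t^*=\lim\hat t_n$. Then (C) holds, $R\le\hat t^*$, and*
$$\Delta_n+\tau^*-\tau_n\le(\hat t^*-\hat t_n)/\max\{\lambda,1\}.$$

*Proof.* If $\lambda\le1$, then $\Delta_n=0$, $t_n=\tau_n$, and $\delta_n\le\hat d_n$ by induction.

Let $\lambda>1$ and $E_n=\Delta_n+\delta_n$. We show that $E_n\le\hat d_n/\lambda$, which gives all the assertions. It is true for $n=0$. If it is true up to $n$, then $t_n$ and $\tau_{n+1}$ are at most $E_0+\dots+E_n\le\hat t_{n+1}$. Since $E_0=\delta_0$, (5) yields
$$E_{n+1}\le\theta E_n+\frac{\lambda b(E_n^2-\delta_n^2)+b_n\delta_n^2}{2(1-\beta\hat t_{n+1})}\le\theta E_n+\frac{\lambda b_nE_n^2}{2(1-\beta\hat t_{n+1})}\le\frac{\hat d_{n+1}}\lambda.\qquad\square$$

**Theorem 2.** *Let $0<\lambda<2$. Assume (i)–(iii), (C) and $\overline B(x_0,R)\subseteq\Omega$. Then (1) is well defined and converges to a zero $x^*\in\overline B(x_0,\tau^*)$ of $F$, with*
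$$\|x_n-x_0\|\le t_n,\qquad\|x_n-x^*\|\le\Delta_n+\tau^*-\tau_n.$$
*There is no other zero $y\in\Omega$ with $\beta(\tau^*+\|y-x_0\|)<2$.*

*Proof.* Let $z_n$ be the sequence (1) with parameter $\nu$ and $z_0=0$, and let $d_n=z_{n+1}-z_n$. Taylor's formula gives
$$\|F(z_{n+1})\|\le(1-\nu)\|F(z_n)\|+b_n\|d_n\|^2/2.$$
By induction,
$$\|z_n\|\le\tau_n,\qquad\nu\|F(z_n)\|\le(1-\beta\tau_n)\delta_n,\qquad\|d_n\|\le\delta_n.$$
So $z_n$ converges to a zero $x^*$, and $\|z_n-x^*\|\le\tau^*-\tau_n$. This proves convergence when $\lambda\le1$.

Let $\lambda>1$, so that $z_{n+1}=N(z_n)$. We prove by induction that
$$x_n=z_n-\sum_{j<n}(-\theta)^{n-j}d_j+W_n,\qquad\|W_n\|\le w_n. \tag{6}$$
This holds for $n=0$. Assume it for $n$. Since $z_n=\sum_{j<n}d_j$, we have $\|x_n\|\le t_n$ and $\|x_n-z_n\|\le\Delta_n$. Hence $x_{n+1}$ is defined.

Put $\xi_n=N(x_n)-z_{n+1}$. From $F(z_n)+F'(z_n)d_n=0$ we obtain
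$$F'(x_n)\xi_n=\big[F(z_n)-F(x_n)-F'(x_n)(z_n-x_n)\big]+\big[F'(z_n)-F'(x_n)\big]d_n.$$
Therefore $\|\xi_n\|\le b\Delta_n(\delta_n+\Delta_n/2)/(1-\beta t_n)$. Moreover, $x_{n+1}=-\theta x_n+\lambda N(x_n)$, that is,
$$x_{n+1}-z_{n+1}=-\theta(x_n-z_n)+\theta d_n+\lambda\xi_n.$$
This is (6) for $n+1$, with $W_{n+1}=-\theta W_n+\lambda\xi_n$. The error bound follows.

Finally, for $y$ as in the statement, (iii) shows that the mean of $F'$ over $[x^*,y]$ is at distance less than $1$ from $I$. It is invertible, so $y=x^*$. $\square$

**Remark 1.** By Lemma 1, Theorem 2 applies whenever [1, Theorem 7] does. The inclusion is strict. For $\lambda>1$ we have $\hat d_{n+1}\ge\theta\hat d_n$, so $\hat t^*\ge\lambda a/(2-\lambda)$. Summability of $\hat d_n$ also requires $\theta(1+\beta\hat t^*)\le1-\beta\hat t^*$. Hence the sequence of [1] can only be used when $a\beta\le(2-\lambda)^2/\lambda^2$. Theorem 4 below reaches order $2-\lambda$.

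For small $\lambda$, a better comparison is with the Newton path, on which $F(x)$ is a multiple of $F(x_0)$. It is known that small damping enlarges the convergence domain; see for instance [9]. In the next result the damping depends only logarithmically on $1-2a\beta$.

**Theorem 3.** *Let $0<\lambda<1$. Assume (i)–(iii), $a\beta<1/2$ and*
$$\frac{\lambda}{1-\lambda}\cdot\frac b\beta\cdot\log\frac1{1-2a\beta}\le\frac65. \tag{7}$$
*Put $s=\sqrt{1-2a\beta}$ and $r=(1-s)/\beta$, and suppose that $\overline B(x_0,r)\subseteq\Omega$. Then (1) is well defined, stays in $B(x_0,r)$, and converges to a zero $x^*$ with $\|x_n-x^*\|\le2a(1-\lambda)^n/s$.*

*Proof.* Set
$$\rho_n=a(1-\lambda)^n,\qquad c_n=\frac{b\lambda^2\rho_n}{2(1-\lambda)(s^2+2\beta\rho_n)},\qquad\Phi(e)=\int_0^e\frac{1-t}{(1+t)^2}\,dt.$$
Since $\lambda\rho_n=\rho_n-\rho_{n+1}$, condition (7) gives
$$\sum_nc_n\le\frac{b\lambda}{2(1-\lambda)}\int_0^a\frac{d\rho}{s^2+2\beta\rho}\le\frac3{10}<1-\log2=\Phi(1).$$
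Define $e_n\in[0,1)$ by $\Phi(e_n)=\sum_{j<n}c_j$. By concavity, $c_n\le\Phi'(e_n)(e_{n+1}-e_n)$. We claim that
$$\|x_n\|<r,\qquad\|F(x_n)-(1-\lambda)^nF(0)\|\le e_n\rho_n. \tag{8}$$

This is clear for $n=0$. Assume it for $n$. Condition (iii) implies
$$\|x\|-\beta\|x\|^2/2\le\|F(x)-F(0)\|. \tag{9}$$
As $\|F(x_n)-F(0)\|\le a-(1-e_n)\rho_n$, we get
$$(1-\beta\|x_n\|)^2\ge s^2+2\beta(1-e_n)\rho_n\ge(1-e_n)(s^2+2\beta\rho_n).$$
Also $\|F(x_n)\|\le(1+e_n)\rho_n$. So the step $d=x_{n+1}-x_n$ satisfies
$$\frac b2\|d\|^2\le\frac{c_n\rho_{n+1}}{\Phi'(e_n)}\le(e_{n+1}-e_n)\rho_{n+1}.$$

Let $x=x_n+\sigma d$ with $0\le\sigma\le1$ and $\|x\|\le r$. Put $q=(1-\sigma\lambda)(1-\lambda)^n$. Taylor's formula gives $\|F(x)-qF(0)\|\le e_{n+1}qa$, whence
$$\|F(x)-F(0)\|<a=r-\beta r^2/2.$$
By (9), $\|x\|\ne r$. The segment therefore stays in the open ball, and $\sigma=1$ gives (8) for $n+1$.

Finally, (8) implies $F(x_n)\to0$ and $\|x_{n+1}-x_n\|\le2\lambda\rho_n/s$. Summation completes the proof. $\square$

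**Remark 2.** For fixed $b/\beta$, the bound on $a\beta$ in (7) tends to $1/2$ as $\lambda\to0$. This limit is optimal, since $\beta x^2/2-x+a$ has no real zero when $a\beta>1/2$.

## 3. Semilocal convergence under Lipschitz conditions

From now on $1<\lambda<2$, $\theta=\lambda-1$, $\varepsilon=2-\lambda$ and $\beta=b$. After scaling, we assume in the proofs that $b=1$ and $a=h$.

Let $h<1/2$ and $s=\sqrt{1-2h}$. Then $\tau_n$ is Kantorovich's majorizing sequence. Put
$$\mu_n=1-\tau_n,\qquad h_n=\delta_n/\mu_n,\qquad k_n=h_n/(1-h_n).$$
The following classical relations (cf. [4]) are immediate by induction:
$$\mu_{n+1}=(1-h_n)\mu_n,\qquad h_{n+1}=\frac{k_n^2}2,\qquad\mu_n^2(1-2h_n)=s^2,\qquad\frac1{k_n}=\cosh\Big(2^n\log\frac{1+s}{1-s}\Big). \tag{10}$$
In particular $h_n$ and $k_n$ decrease to $0$, and $\mu_n$ decreases to $s$. Set
$$\eta_n=\frac{\Delta_n}{\mu_n},\qquad\zeta_n=\frac{1-\eta_n}{1+2h_n},\qquad\zeta_*=\frac\lambda{4-\lambda}.$$

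We have $1-t_n\ge\mu_n(1-\eta_n)$, with equality for $n=0,1$. So, as long as $\eta_n<1$, (5) gives
$$\eta_{n+1}\le P(\eta_n,h_n),\qquad P(\eta,u)=\frac1{1-u}\Big[\theta(\eta+u)+\frac{\lambda\eta(u+\eta/2)}{1-\eta}\Big], \tag{11}$$
again with equality for $n=0,1$. The function $P$ increases in both variables.

If $1-\eta=\zeta(1+2u)$, expansion gives
$$(1-u)\big(1-P(\eta,u)\big)=\zeta(1-\varepsilon u)+G(\zeta),\qquad G(\zeta)=\frac{(1-\zeta)\big((4-\lambda)\zeta-\lambda\big)}{2\zeta}.$$
Taking $u=h_n$ and using $1+2h_{n+1}=1+k_n^2$, we conclude that
$$\zeta_n\ge\zeta>0\quad\Longrightarrow\quad\zeta_{n+1}\ge\zeta+\frac{1+k_n}{1+k_n^2}\Big[G(\zeta)+\zeta h_n(\theta-k_n)\Big]. \tag{12}$$

This provides a finite test for (C).

**Lemma 2.** *Let $h<1/2$. Suppose that, for some $m$, we have $\eta_0,\dots,\eta_m<1$, $k_m\le\theta$ and $\zeta_m>\zeta_*$. Then (C) holds and $R<1/b$.*

*Proof.* The function $G$ is positive on $(\zeta_*,1)$ and vanishes at $1$, and $\zeta_n\le1$. By (12) and induction, $\zeta_{n+1}\ge\zeta_n+G(\zeta_n)$ for $n\ge m$. Hence $\zeta_n\to1$, all $\eta_n<1$, and $\eta_n\to0$. It follows that $t_n\le\tau_n+\Delta_n<1$ and $\limsup t_n\le1-s$. $\square$

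**Lemma 3.** *If $h\le(2-\lambda)/(3-\lambda)$, then (C) holds and $R<1/b$.*

*Proof.* The recurrences of Section 2 show that $\delta_n,w_n,\Delta_n,t_n$ are nondecreasing in $h$. So we may take $h=\varepsilon/(1+\varepsilon)$, and we verify the hypotheses of Lemma 2. Here
$$k_0=\varepsilon,\qquad\eta_1=\theta\varepsilon,\qquad h_1=\frac{\varepsilon^2}2,\qquad k_1=\frac{\varepsilon^2}{2-\varepsilon^2}.$$

*Case 1: $\varepsilon>1/2$.* We have $\zeta_1=(1-\theta\varepsilon)/(1+\varepsilon^2)$, and
$$\frac{G(\zeta_1)}{\zeta_1}=\frac{\varepsilon^3(2\varepsilon-1)}{2(1-\theta\varepsilon)^2}>0.$$
Thus $\zeta_1>\zeta_*$. For $n\ge1$ we have $h_n\le\varepsilon^2/2$ and
$$k_n-\theta\le\varepsilon^2+\varepsilon-1\le\varepsilon(2\varepsilon-1).$$
So the bracket in (12) is nonnegative for $\zeta=\zeta_1$, and $\zeta_n\ge\zeta_1$ for all $n\ge1$. Lemma 2 applies as soon as $k_n\le\theta$.

In the remaining cases $k_1\le1/7<\theta$. Put $\eta_*=1-\zeta_*=2\varepsilon/(2+\varepsilon)$. The inequality $\zeta_n>\zeta_*$ is equivalent to $\eta_n+2\zeta_*h_n<\eta_*$. From (11),
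$$\eta_2=E\Big(1-\frac{\varepsilon^3}{1-\theta\varepsilon}\Big),\qquad\text{where }E=\frac{\varepsilon\lambda}{2-\varepsilon^2}=\eta_*\Big(1+\frac{k_1}2\Big)<1. \tag{13}$$

*Case 2: $1/3\le\varepsilon\le1/2$.* Now $1/(1-\theta\varepsilon)\ge9/7$ and $k_1\le\frac47\varepsilon^2\le\frac{12}7\varepsilon^3$. Therefore
$$\frac{\eta_2}{\eta_*}\le1-\frac37\varepsilon^3,\qquad\frac{2\zeta_*h_2}{\eta_*}=\frac{\lambda k_1^2}{2\varepsilon}\le\frac{16}{49}\varepsilon^3.$$
Hence $\zeta_2>\zeta_*$.

*Case 3: $\varepsilon<1/3$.* Here we use the signs in the definition of $t_n$. Since $4\theta^2\ge\lambda$,
$$\frac{t_2-\tau_2}{\mu_2}=\eta_2-\frac{2\theta^2h}{\mu_2}\le E-\frac{4\theta^2\varepsilon}{2-\varepsilon^2}\le0.$$
So (5) gives
$$\eta_3\le\frac{\eta_2+h_2}{1-h_2}\Big(\theta+\frac\lambda2(\eta_2+h_2)\Big).$$
We have $h_2=\varepsilon^4/(2(2-\varepsilon^2)^2)\le E\varepsilon^3/3$, so (13) yields $\eta_2+3h_2\le E$. Consequently $\eta_3\le Q(E-h_2)$, where
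$$Q=\theta+\frac{\lambda E}2=1-(4-3\varepsilon)\frac{k_1}2\le1-\frac{k_1}2.$$
Since $h_2<1/100$, we also have $2h_3=h_2^2/(1-h_2)^2\le\theta h_2\le Qh_2$. Thus
$$\eta_3+2h_3\le QE\le\eta_*(1-k_1^2/4)<\eta_*,$$
and $\zeta_3>\zeta_*$. $\square$

We can now state the main convergence result.

**Theorem 4.** *Let $1<\lambda<2$ and assume (i) and (ii). Suppose that*
$$h\le\frac{2-\lambda}{3-\lambda},$$
*or that the hypotheses of Lemma 2 hold. Suppose also that $\overline B(x_0,R)\subseteq\Omega$, which is the case if $B(x_0,1/b)\subseteq\Omega$. Then (1) is well defined and converges to the zero $x^*$ of Theorem 1, and*
$$\|x_n-x^*\|\le\Delta_n+r^*-\tau_n=O\big((\lambda-1)^n\big).$$

*Proof.* By Lemmas 2 and 3 and Theorem 2, only the rate remains to be proved. With $C=\lambda/(1-R)$, (5) gives
$$\Delta_{n+1}\le\big(\theta+C(\Delta_n+\delta_n)\big)\Delta_n+\theta\delta_n.$$
Since $\Delta_n\to0$ and $\delta_n$ decays doubly exponentially, $\Delta_n$ decays geometrically. The product $\prod_n\big(1+C(\Delta_n+\delta_n)/\theta\big)$ therefore converges. Dividing the inequality by $\theta^{n+1}$ shows that $\Delta_n/\theta^n$ is bounded. $\square$

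The rate is attained by affine operators.

## 4. The exact condition on the real line

Put
$$\kappa(\lambda)=\frac{2(2-\lambda)}{1+(\lambda-1)^2}.$$
We have $\kappa(\lambda)>1/2$ exactly when $\lambda<\sqrt7-1=1.6457\ldots$

**Theorem 5.** *Let $1<\lambda<2$ and $a,b>0$. Method (1) is well defined and converges to a zero for every $f:\mathbb R\to\mathbb R$ satisfying (i) and (ii) if and only if*
$$h\le1/2\quad\text{and}\quad h<\kappa(\lambda).$$

*Proof. Sufficiency.* By symmetry, and decreasing $h$ if necessary, assume $f(0)=-h<0$. On $[0,1]$ we have $1-x\le f'(x)\le2$ and $f(x)\ge-(1-x)^2/2$. So $f$ has exactly one zero $x^*\in(0,1]$. Write $T(x)=x-\lambda f(x)/f'(x)$.

Let $0\le x<x^*$ and $d=T(x)-x$. Then $0<d\le\lambda(1-x)/2$, so $T(x)<1$. The function $f'^2+2f$ is nondecreasing on $[0,1]$, because its derivative is $2f'(1+f'')\ge0$ almost everywhere. Since $|f(x)|\le h\le1/2$, it follows that
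$$f'(x)^2\ge1-2h+2|f(x)|\ge|f(x)|/h.$$
Hence
$$d^2\le\lambda^2h|f(x)|. \tag{14}$$

Suppose that $x^*<y\le T(x)$, and put $\ell=y-x\le d$. Taylor's formula gives
$$f'(y)\big(T(y)-x\big)=\lambda|f(x)|-\theta f'(x)\ell+\int_0^\ell(\lambda t-\theta\ell)f''(x+t)\,dt.$$
Here $f'(x)\ell\le\lambda|f(x)|$, and the integral has modulus at most $\ell^2(1+\theta^2)/(2\lambda)$. By (14),
$$T(y)-x\ge c|f(x)|,\qquad c=\frac\lambda2\Big(\varepsilon-\frac{h(1+\theta^2)}2\Big)>0.$$
Also $d\ge\lambda|f(x)|/2\ge c|f(x)|$, and $T(y)<y$.

We may assume that no iterate equals $x^*$. If $0\le x_n<x^*$, the following iterates, up to and including the next one to the left of $x^*$, lie in
$$[\,x_n+c|f(x_n)|,\ T(x_n)\,]\subset[0,1).$$
So the sequence is well defined. If infinitely many iterates are to the left of $x^*$, they increase and their residuals are summable. They then tend to $x^*$, and by (14) so does the whole sequence. Otherwise the sequence eventually decreases in $(x^*,1)$ to a fixed point of $T$, which must be $x^*$.

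*Necessity.* The condition $h\le1/2$ is needed for the existence of a zero. If $\kappa=\kappa(\lambda)\le h\le1/2$, take
$$f(x)=-\kappa+x+x^2/2-(x-\theta\kappa)_+^2.$$
Then $|f''|=1$ almost everywhere and $T(0)=\lambda\kappa$. Moreover,
$$f'(\lambda\kappa)=1-\varepsilon\kappa>0,\qquad f(\lambda\kappa)=\theta\kappa+(\lambda^2/2-1)\kappa^2=\kappa f'(\lambda\kappa).$$
Hence $T(\lambda\kappa)=0$, and the method cycles. $\square$

**Corollary 6.** *The bounds (3) hold for $1<\lambda<2$. Their ratio is less than $2$, and it tends to $1$ as $\lambda\to1^+$ and as $\lambda\to2^-$.*

*Proof.* Combine Theorems 4 and 5. The ratio is the minimum of $(1+\varepsilon)/(2\varepsilon)$ and $2(1+\varepsilon)/(1+\theta^2)$. The first is less than $2$ for $\varepsilon>1/3$, and the second for $\varepsilon\le1/3$. They tend to $1$ as $\varepsilon\to1$ and $\varepsilon\to0$, respectively. $\square$

## 5. Optimality in Banach spaces

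We work in $\mathbb R^d$ with the $\ell_1$ norm. For a $C^1$, piecewise $C^2$ map with $F'(0)=I$, condition (ii) holds with $b=1$ if every vector $\partial_i\partial_jF$ has norm at most $1$.

**Theorem 7.** *For every $\lambda\in(1,2)$ there is a map on $\ell_1^3$ satisfying (i) and (ii) with $h<1/2$ for which (1) reaches a point with singular derivative. Hence $K(\lambda)<1/2$.*

*Proof.* Let $\chi,\psi$ be $C^1$, piecewise $C^2$ functions that vanish near $0$, with $0\le\chi''\le1$ and $|\psi''|\le1$. Writing $U=1-v-u$, define
$$F(v,u,q)=\Big(v-h,\ \ u-\tfrac12(v+u)^2+\chi(v)-\psi(q),\ \ qU+\chi(v)\Big).$$
Then $F'(0)=I$ and $\|F(0)\|=h$. The second partial derivatives are $(0,\chi''-1,\chi'')$, $(0,-1,0)$, $(0,0,-1)$ and $(0,-\psi'',0)$. So $b=1$.

By affine invariance, the iterates in the variables $(v,U,q)$ are those of the system
$$v-h=0,\qquad\tfrac12U^2+h-\tfrac12-\chi(v)+\psi(q)=0,\qquad qU+\chi(v)=0,$$
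started at $(0,1,0)$. Its Jacobian determinant is $U^2-q\psi'(q)$.

First let $h=1/2$, and put $\rho=1-\lambda/2\in(0,1/2)$. Then $v_n=(1-(-\theta)^n)/2$, $U_1=\rho$ and $q_1=0$. Take $\chi(v)=\frac\sigma2(v-v_3)_+^2$ with $0<\sigma\le1$. Both $\chi$ and $\chi'$ vanish at every $v_n$ except $v_1$. The second step gives
$$q_2=J/\rho,\qquad U_2=\rho^2-J/\rho,\qquad J=\chi'(v_1)(v_1-v_2)-\lambda\chi(v_1).$$
Since $v_2<v_3<v_1$ and $\lambda<2$, we have $J>0$. Fix $\sigma$ so small that $U_2>0$.

Choose $\phi\in C^2$ with support in $(\sqrt{2\rho},1/\sqrt{2\rho})$, $\phi(1)=1$ and $\phi'(1)=0$. Let $c=1/(2\|\phi''\|_\infty)$. For $n\ge2$ define
$$r_n=\min\{\rho,\lambda cq_n^2/U_n^2\},\qquad U_{n+1}=(\rho-r_n)U_n,\qquad q_{n+1}=(\rho+r_n)q_n, \tag{15}$$
and stop at the first $m$ with $r_m=\rho$. Such an $m$ exists, because until then $q_n/U_n$ is multiplied at each step by at least $1+r_2/\rho$. Set
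$$\psi(q)=\sum_{n=2}^mc_nq_n^2\,\phi(q/q_n),\qquad c_n=\frac{r_nU_n^2}{\lambda q_n^2}\le c.$$
As $q_{n+1}\le2\rho q_n$, the terms have disjoint supports. Thus $|\psi''|\le1/2$, $\psi(q_n)=c_nq_n^2$ and $\psi'(q_n)=0$. For $2\le n\le m$ the equations of a relaxed step are therefore
$$U_n(U_{n+1}-U_n)=-\lambda\big(U_n^2/2+c_nq_n^2\big),\qquad q_n(U_{n+1}-U_n)+U_n(q_{n+1}-q_n)=-\lambda q_nU_n.$$
Their solution is (15). Hence $U_{m+1}=0$, and $q_{m+1}=2\rho q_m$ is outside the support of $\psi$.

Now let $c_m$ vary over a small closed interval around its value. Then $U_{m+1}$ has opposite signs at the endpoints, while $q_{m+1}$ remains outside the support of $\psi$. By continuity this persists for $h$ slightly below $1/2$, with the same functions $\chi$ and $\psi$. For such an $h$, some $c_m$ gives $U_{m+1}=0$, and the determinant vanishes there. $\square$

To measure the gap $1/2-K(\lambda)$ near $\lambda=1$, we need an estimate for a scalar recurrence. Put $L=\pi/(2\sqrt{2\theta})$. The constants implied by $O(\cdot)$ are absolute unless stated otherwise.

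**Lemma 4.** *Let $p_*>0$ be small and fixed. Suppose that $0\le p_1=O(\theta)$ and that, as long as $p_n\le p_*$,*
$$p_{n+1}-p_n=(\theta+2p_n^2)\big(1+O(p_n+\sqrt\theta)\big). \tag{16}$$
*Then, as $\theta\to0$, the first $n$ with $p_n>p_*$ is $(1+O(p_*)+o(1))L$.*

*Proof.* Let $\Theta(p)=\int_0^p(\theta+2t^2)^{-1}dt$. Then $\Theta(p_1)=O(1)$, and $\Theta(p)=L-O(1/p_*)$ for $p\ge p_*$. For $t\in[p_n,p_{n+1}]$, (16) gives
$$\theta+2t^2=(\theta+2p_n^2)\big(1+O(p_n+\sqrt\theta)\big).$$
So each step increases $\Theta$ by $1+O(p_*+\sqrt\theta)$. $\square$

**Theorem 8.** *The asymptotic formula (4) holds.*

*Proof.* We must show that $\log(1-2K(\lambda))\sim-L\log4$.

*Lower bound for $K$.* Fix $0<\alpha<1$ and let $m=\lfloor\alpha L\rfloor$. We have
$$P(\eta,\tfrac12)=\eta+\theta+2\eta^2+O(\theta\eta+\eta^3),$$
so the iterates of this map from $0$ satisfy (16). By (11) and Lemma 4 with $p_*$ small, $\eta_n\le1/4$ for $n\le m$, whenever $h<1/2$ and $\theta$ is small.

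Choose $h=(1-s^2)/2$ with $s=2^{-m}\log(2/\theta)$. By (10), $k_m\le2e^{-2^ms}=\theta$. Moreover, $\zeta_m\ge3/(4+8\theta)>\zeta_*$. Theorem 4 gives
$$1-2K(\lambda)\le4^{-m}\log^2(2/\theta). \tag{17}$$

*Upper bound for $K$.* Fix $\alpha>1$. Let $m=\lceil\alpha L\rceil$, $s=\theta2^{-m}$ and $h=(1-s^2)/2$. Since $\mu_n\ge2^{-n}$, (10) shows that $h_n=1/2+O(\theta^2)$ for $n\le m$.

On $\ell_1^{m+1}$, with coordinates $v_0,\dots,v_m$, put
$$D_j(v)=1-\sum_{i<j}v_i,\qquad\psi_j(t)=t^2/2-(t-\delta_j)_+^2,$$
and define
$$F_0(v)=v_0-h,\qquad F_j(v)=D_j(v)v_j-\psi_{j-1}(v_{j-1})\quad(1\le j\le m).$$
Without the terms $(t-\delta_j)_+^2$, this is the recursion that counts binary trees by Strahler number, whose link with Newton's method is known [8].

We have $F'(0)=I$, and each $\partial_i\partial_jF$ is zero or a signed unit vector. So $a=h$ and $b=1$. The point $(\delta_0,\dots,\delta_m)$ is a zero of $F$. The matrix $F'(v)$ is lower triangular with diagonal entries $D_j(v)$.

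Suppose that $h$ is admissible. Replace $h$ in $F_0$ by $\sigma h$, with $0\le\sigma\le1$. All iterates exist, depend continuously on $\sigma$, and vanish when $\sigma=0$. No diagonal entry can vanish, so for $\sigma=1$ we have
$$D_j(x_n)>0\qquad\text{for all }j,n. \tag{18}$$
We shall contradict (18) when $\theta$ is small.

By induction, $v=x_n$ has $v_j=0$ for $j\ge n$. For $1\le n\le m$ define $p_n$ and $e_n$ by
$$v_{n-1}=\delta_{n-1}+\mu_np_n,\qquad\sum_{j<n-1}|v_j-\delta_j|=\mu_ne_n.$$
Thus $p_1=\theta k_0$ and $e_1=0$. Let $y=N(v)$ and $g=(y_j-\delta_j)_{j<n}$. Assume for the moment that $0\le p_n\le2$ and $e_n\le1/4$.

The first $n$ equations involve only $v_0,\dots,v_{n-1}$. Let $A$ be their Jacobian at $v$. Its leading block of order $n-1$ differs from the identity by at most
$$\sum_{j<n-1}|v_j|\le1-\mu_{n-1}+\mu_ne_n\le1-\mu_n.$$
Its last diagonal entry is at least $\mu_n$, and the other entries of its last row are $O(\mu_n)$. Hence $\|A^{-1}\|=O(1/\mu_n)$.

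The vector $Ag$ is the Taylor remainder of these equations between $v$ and their zero. They are affine in $v_{n-1}$, so $\|Ag\|\le\frac12\mu_n^2\big((p_n+e_n)^2-p_n^2\big)$. Therefore $\|g\|=O\big(\mu_ne_n(p_n+e_n)\big)$. As $x_{n+1}=-\theta v+\lambda y$, there is an absolute constant $C$ with
$$e_{n+1}\le C(\theta+e_n)(p_n+e_n). \tag{19}$$

The linearization of the equation $F_n=0$ reads
$$D_n(v)y_n=\psi_{n-1}(v_{n-1})+\psi_{n-1}'(v_{n-1})(y_{n-1}-v_{n-1}).$$
Its right side equals $\frac12\delta_{n-1}^2+\frac12\mu_n^2p_n^2+(\delta_{n-1}-\mu_np_n)g_{n-1}$, and $\delta_{n-1}^2/2=\mu_n^2h_n$. Thus
$$D_n(v)y_n=\mu_n^2\big(h_n+p_n^2/2+O(e_n)\big),\qquad D_n(v)=\mu_n\big(1-p_n+O(e_n)\big), \tag{20}$$
where the last error has modulus at most $e_n$. Since $\mu_{n+1}p_{n+1}=\lambda y_n-\delta_n$, for $p_n\le1/2$ we obtain
$$p_{n+1}=\lambda\frac{1+p_n^2}{1-p_n}-1+O(e_n+\theta^2). \tag{21}$$

Take $p_*\le1/(4C)$ small, and then $\theta$ small. As long as $p_n\le p_*$, (19) and (21) show by induction that $p_n$ increases, that $e_n\le4C\theta p_n$, and that (16) holds. Here we use $2\theta p_n\le\sqrt\theta(\theta+p_n^2)$. By Lemma 4, $p_*$ can be chosen so that $p_n$ exceeds it before step $(1+\alpha)L/2$.

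After that, $p_n$ increases by at least $p_*^2$ per step until it exceeds $1/2$. This takes a number of steps bounded in terms of $p_*$. By (19), $e_n=O(\theta)$ throughout, with a constant depending on $p_*$.

At the first $n$ with $p_n>1/2$, we have $n<m$, and $p_n\le3/2+o(1)$ by (21). From (18) and (20),
$$y_n\ge\mu_n\frac{5/8-o(1)}{1/2+o(1)}=\mu_n\big(5/4-o(1)\big).$$
Also $e_{n+1}=o(1)$ by (19). Hence
$$D_{n+1}(x_{n+1})\le\mu_n+\mu_{n+1}e_{n+1}-\lambda y_n<0,$$
contrary to (18). So $h$ is not admissible, and
$$1-2K(\lambda)\ge\theta^24^{-m}. \tag{22}$$

Take logarithms in (17) and (22), let $\theta\to0$, and then let $\alpha\to1$. This proves (4). $\square$

## 6. Numerical examples

**Example 1. Lipschitz condition.** Table 1 compares the bounds on $h$.

TABLE 1. Sufficient bounds on $h$ and the upper bound for $K(\lambda)$, rounded.

| $\lambda$ | Condition (2), [1], [3] | Theorem 4 | Upper bound in (3) |
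|---|---|---|---|
| 1.10 | 0.3347 | 0.4737 | 0.5000 |
| 1.25 | 0.1800 | 0.4286 | 0.5000 |
| 1.50 | 0.0556 | 0.3333 | 0.5000 |
| 1.75 | 0.0102 | 0.2000 | 0.3200 |
| 1.90 | 0.0014 | 0.0909 | 0.1105 |

The test of Lemma 2 can go further. For $\lambda=1.1$ and $h=0.49$, (11) bounds $\eta_1,\dots,\eta_4$ by $0.097$, $0.215$, $0.317$ and $0.260$. Moreover, $k_4<0.022$ and $\zeta_4>0.71>\zeta_*$. Hence $0.49\le K(1.1)<0.5$.

**Example 2. Center-Lipschitz condition.** Let $a\beta=0.45$ and $b=10\beta$, so that $h=4.5$. Condition (7) holds for every $\lambda\le0.049$. For these values, Theorems 3 and 8 of [1] do not apply, because $h>1/2$. Theorem 7 of [1] does not apply either, because its requirement $2(1-\lambda)\beta/b<\lambda$ fails.
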